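# ONE FORK IS ENOUGH: A SHORT PROOF OF THE NEURAL PATH KERNEL LIMIT IN DEEP GATED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Deep Learning is Composite Kernel Learning* concerns deep gated networks of fixed depth and width $w$, whose value weights are independent random signs of order $w^{-1/2}$, independent of the gates. It says that, as $w\to\infty$, the tangent kernel of the value network at initialisation approaches a scaled neural path kernel, or a weighted sum of such kernels. We prove the fully connected, convolutional (with global average pooling) and residual cases together from one counting inequality. The same argument gives almost sure convergence and an error of order $w^{-1/2}$ in every $L^m$ norm, $m<\infty$, uniformly in the gates.

## 1 INTRODUCTION

Wide neural networks are commonly studied through the *neural tangent kernel* (NTK), the Gram matrix of the gradients of the output (Jacot et al., 2018; Arora et al., 2019). In a *deep gated network* (DGN), a feature network supplies the gates and a separate value network supplies the weights. Lakshminarayanan and Singh (2020a;b) considered fully connected DGNs whose value weights are random signs independent of the gates. They showed that the NTK of the value network approaches a multiple of the *neural path kernel* (NPK), which depends only on the inputs and the gates. Theorem 5.1 of *Deep Learning is Composite Kernel Learning* (henceforth CKL) extends this to convolutions with pooling and to skip connections.

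The fully connected argument on which this line of work rests has three steps.

**Step 1:** The NTK is expanded over pairs of paths that share a weight.

**Step 2:** Pairs of equal paths give the NPK, and the remaining pairs have mean zero.

**Step 3:** The variance is expanded over quadruples of paths. These are classified by where the differentiated weights lie and how the paths cross, and the classes are counted.

Most of the work is in Step 3, and its bookkeeping is tied to the layers of a fully connected network.

### 1.1 CONTRIBUTIONS IN THIS WORK

We keep the expansion over pairs and remove the classification.

• **One inequality replaces Step 3.** Two different paths that share a weight must separate somewhere, and we call such a place a *fork*. In a term with non-zero expectation, every hidden index that occurs is used at least twice, and the index of a fork is used at least three times. This surplus alone makes the error vanish.

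• **One proof covers the three architectures.** The count ignores which layer an index belongs to. Paths of unequal length, which arise from skip connections, therefore need no separate treatment.

• **All moments come at once.** Under the hypotheses of CKL (fixed depth, sign weights independent of the gates), the $m^{th}$ moment of the error is $O(w^{-m/2})$. Taking $m=4$ gives almost sure convergence.

**Message:** To prove the limit, it is enough to know that two paths separate, without knowing where or how often.

**Organisation:** Sections 2 and 3 define the networks and their paths. Section 4 states the counting inequality and Section 5 the theorem. Section 6 compares with earlier proofs. Appendix A contains all the proofs, and uses no result from the cited works.

## 2 ARCHITECTURES: THE THREE VALUE NETWORKS

Write $[n]=\{1,\ldots,n\}$, and fix inputs $x_1,\ldots,x_n\in\mathbb{R}^{d_{\text{in}}}$. The matrices $\Theta(\cdot)$ below make up the value weights $\Theta^{\text{v}}$. Each *gate* $G_x(\cdot)$ is a $w\times w$ diagonal matrix with diagonal entries $G_x(\cdot)_i\in[0,1]$, determined by $x$ and the feature weights $\Theta^{\text{f}}$. Both hard and soft gates are allowed. Layer outputs are row vectors.

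**Fully Connected (FC-DNN):** For depth $d\geq2$,
$$\hat y(x)=x^\top\Theta(1)\,G_x(1)\,\Theta(2)\cdots G_x(d-1)\,\Theta(d).$$
The first matrix is $d_{\text{in}}\times w$, the last is $w\times1$, and the others are $w\times w$. (For $d=1$ both kernels equal $\langle x_s,x_{s'}\rangle$ and there is nothing to prove.)

**CNN:** Positions $r$ are taken modulo $d_{\text{in}}$. Starting from $z(r,0)=x(r)$, there are $d_{\text{cv}}\geq1$ circular convolutions with window size $w_{\text{cv}}$:
$$z(r,l)=\sum_{t=0}^{w_{\text{cv}}-1}z(r+t,l-1)\,\Theta(t,l)\,G_x(r,l).$$
Here $\Theta(t,1)$ is $1\times w$ and the other $\Theta(t,l)$ are $w\times w$. Global average pooling (GAP) forms $\frac1{d_{\text{in}}}\sum_r z(r,d_{\text{cv}})$, which is fed to $d_{\text{fc}}\geq1$ fully connected layers as above. We number the weight layers $1,\ldots,d$, where $d=d_{\text{cv}}+d_{\text{fc}}$.

**ResNet:** Each block $B_0,\ldots,B_{b+1}$ is a product of $d_{\text{blk}}\geq1$ weight matrices with their gates. The first matrix of the network is $d_{\text{in}}\times w$, the last is $w\times1$, and the others are $w\times w$. For fixed normalisation constants $\gamma_j^{\text{pre}},\gamma_j^{\text{post}}$,
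$$\hat y(x)=x^\top B_0\Big[\prod_{j=1}^b\gamma_j^{\text{post}}\big(I+\gamma_j^{\text{pre}}B_j\big)\Big]B_{b+1}.$$

**Definition 2.1** (Sub-networks). *For $\mathcal J\subseteq[b]$, sub-network $\mathcal J$ is the FC-DNN $x^\top B_0\big[\prod_{j\in\mathcal J}B_j\big]B_{b+1}$, with gates inherited from the ResNet. Its depth is $d_{\mathcal J}=(|\mathcal J|+2)d_{\text{blk}}$, and its normalisation factor is $\Gamma(\mathcal J)=\prod_{j\in\mathcal J}\gamma_j^{\text{pre}}\prod_{j\in[b]}\gamma_j^{\text{post}}$.*

## 3 NEURAL PATH FRAMEWORK: ROUTES AND LABELS

We split a path into a *route*, for which the number of choices does not depend on $w$, and *labels*, which range over $[w]$. A $d_{\text{in}}\times w$ input matrix is regarded as $d_{\text{in}}$ separate matrices of size $1\times w$.

**Definition 3.1** (Route). *A route is a list of weight matrices $(W_1,\ldots,W_d)$, one from each layer traversed, in order. It is specified by*

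*(a) an input coordinate $i_0$, for an FC-DNN;*

*(b) window offsets $t_1,\ldots,t_{d_{\text{cv}}}$, for a CNN;*

*(c) a sub-network $\mathcal J$ and an input coordinate $i_0$, for a ResNet (here $d=d_{\mathcal J}$).*

**Definition 3.2** (Path and Value). *A path $p$ is a route together with labels $i_1,\ldots,i_{d-1}\in[w]$. We identify it with its set of weights, viewed as variables:*
$$W_1(1,i_1),\quad W_2(i_1,i_2),\quad\ldots,\quad W_d(i_{d-1},1).$$
*Its value $v(p)$ is their product.*

Thus consecutive weights of a path have a label in common, and a weight brings its labels to every path that contains it. For a CNN, our paths are the weight-sharing *bundles* of CKL.

**Definition 3.3** (Neural Path Feature). *For an FC-DNN, and for each sub-network of a ResNet,*
$$\phi_x(p)=x(i_0)\prod_{l=1}^{d-1}G_x(l)_{i_l}.$$
*For a CNN, with $r_l=r_0-t_1-\cdots-t_l$,*
$$\phi_x(p)=\sum_{r_0=1}^{d_{\text{in}}}x(r_0)\prod_{l=1}^{d_{\text{cv}}}G_x(r_l,l)_{i_l}\prod_{l=d_{\text{cv}}+1}^{d-1}G_x(l)_{i_l}.$$

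**Proposition 3.1** (Path Expansion). *The output is $\hat y(x)=\sum_pa_x(p)v(p)$, where $a_x(p)$ equals $\phi_x(p)$, $\phi_x(p)/d_{\text{in}}$ and $\Gamma(\mathcal J)\phi_x(p)$ for the FC-DNN, CNN and ResNet respectively. These coefficients are bounded uniformly in $p$, $w$ and the gates.*

## 4 NEURAL PATH KERNEL AND FORKED PAIRS

Two paths through a common weight are either equal or different. The first case leads to the NPK, and the second to the error term.

**Definition 4.1** (NPK). *Let $H(s,s')=\sum_p\phi_{x_s}(p)\phi_{x_{s'}}(p)$. For a ResNet, $H^{\mathcal J}$ is the same sum over the paths of sub-network $\mathcal J$.*

**Definition 4.2** (Forked Pair). *A pair of paths $(p,q)$ is forked if $p\neq q$ and $p\cap q\neq\emptyset$.*

**Lemma 4.1** (Fork Inequality). *Let $(p_1,q_1),\ldots,(p_m,q_m)$ be forked pairs. Suppose that every weight lies on an even number of these $2m$ paths, counted with repetition. If the paths have $N$ labels in total, and these take $k$ distinct values in $[w]$, then*
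$$2k+m\leq N.$$

## 5 MAIN THEORETICAL RESULT

The NTK of the value network is $K^{\text{v}}(s,s')=\langle\nabla_{\Theta^{\text{v}}}\hat y(x_s),\nabla_{\Theta^{\text{v}}}\hat y(x_{s'})\rangle$. Only $w$ varies below. The inputs, the depths, $w_{\text{cv}}$, $b$, the normalisation constants and $c_{\text{scale}}>0$ are fixed.

**Theorem 5.1** (Theorem 5.1 of CKL, with a rate). *Suppose that at initialisation $\Theta^{\text{v}}$ is independent of $\Theta^{\text{f}}$, and that its entries are independent and uniform on $\{-\sigma,+\sigma\}$. Here $\sigma$ is $\sigma_{\text{fc}}=c_{\text{scale}}/\sqrt w$ in fully connected layers and $\sigma_{\text{cv}}=c_{\text{scale}}/\sqrt{ww_{\text{cv}}}$ in convolutional layers. Define $\bar K$ as follows.*

*(i) FC-DNN: $\bar K=\beta_{\text{fc}}H$, where $\beta_{\text{fc}}=d\,\sigma_{\text{fc}}^{2(d-1)}$.*

*(ii) CNN with GAP: $\bar K=\beta_{\text{cv}}H$, where*
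$$\beta_{\text{cv}}=\frac1{d_{\text{in}}^2}\Big(d_{\text{cv}}\sigma_{\text{cv}}^{2(d_{\text{cv}}-1)}\sigma_{\text{fc}}^{2d_{\text{fc}}}+d_{\text{fc}}\sigma_{\text{cv}}^{2d_{\text{cv}}}\sigma_{\text{fc}}^{2(d_{\text{fc}}-1)}\Big).$$

*(iii) ResNet: $\bar K=\sum_{\mathcal J\subseteq[b]}\beta_{\text{rs}}^{\mathcal J}H^{\mathcal J}$, where $\beta_{\text{rs}}^{\mathcal J}=d_{\mathcal J}\,\sigma_{\text{fc}}^{2(d_{\mathcal J}-1)}\Gamma(\mathcal J)^2$.*

*Then for every even $m\geq2$ there is a constant $C_m$, depending on neither $w$ nor the gates, such that for all $s,s'\in[n]$,*
$$\mathbb E\big|K^{\text{v}}(s,s')-\bar K(s,s')\big|^m\leq C_m\,w^{-m/2}.$$
*Consequently $K^{\text{v}}-\bar K\to0$ as $w\to\infty$, in each $L^m$ and almost surely, however the networks of different widths are coupled.*

• **Meaning of the limit:** CKL writes $K^{\text{v}}\to\bar K$. Since $\bar K$ also depends on $w$, we state this as convergence of the difference. If $\bar K$ has a limit, then $K^{\text{v}}$ has the same limit. If an entry of $\bar K$ stays away from zero, then the ratio of the corresponding entries tends to $1$.

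• **The pooling factor is counted once:** We keep $1/d_{\text{in}}$ outside $\phi$, in agreement with Lemma 4.3 and the constant $\beta_{\text{cv}}$ of CKL. Definition 3.2 of CKL places it inside the path activity. Under that convention $H$ already contains $1/d_{\text{in}}^2$, and this factor must be dropped from $\beta_{\text{cv}}$.

• **Sharpness:** Take an FC-DNN with $d=2$, the single input $x=(1,1)$, and hard gates of which exactly the first $g$ are on. Then $\bar K=4g\sigma_{\text{fc}}^2$ and $K^{\text{v}}-\bar K=2\sum_{i\leq g}\Theta(1)_{1i}\Theta(1)_{2i}$. For $g=w$ the mean square error is $4c_{\text{scale}}^4/w$, so the rate cannot be improved in general. For $g=1$ the ratio $K^{\text{v}}/\bar K$ is $\frac12$ or $\frac32$ at every width, so convergence of the ratio does need a condition on the gates.

## 6 RELATED AND FUTURE WORK

The closest work is that of Lakshminarayanan and Singh (2020a;b), from which we take the expansion over pairs of paths and the evaluation of the equal pairs. The convolutional and residual statements, bundles and sub-networks are from CKL; see also Lakshminarayanan and Singh (2021). The orthogonality of path values appears already in Balduzzi et al. (2017).

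Bounding a moment by counting distinct indices is the method of Wigner (1955); see Anderson et al. (2010, Section 2.1). Related counts for neural networks are made by Hanin and Nica (2018; 2019) and Chizat et al. (2022). Dyer and Gur-Ari (2019) use Feynman diagrams to show that the NTK of a Gaussian deep linear network has variance $O(1/w)$. Andreassen and Dyer (2020) expand convolutions, skip connections and pooling into sums of plain chains, as our routes do. Our contribution is the observation that one fork per pair supplies the whole estimate, so that crossing patterns and diagrams need not be enumerated.

The other standard approach to NTK limits proceeds layer by layer (Jacot et al., 2018; Arora et al., 2019; Yang, 2020). Adapting it to this theorem involves propagating covariances and their errors through the network, tracking pairs of positions in a CNN and cross terms in a ResNet, and then solving the recursions to recognise the NPK. The proof here needs no recursion, because $\bar K$ is an exact summand of $K^{\text{v}}$ at every width.

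Two questions lie outside Theorem 5.1.

1. *Growing Depth:* Our constants grow quickly with the depth. The variance bound of Lakshminarayanan and Singh (2020a) tracks this dependence for FC-DNNs, and it would be useful to obtain good dependence from an equally short count.

2. *Dependent Gates:* In an ordinary ReLU network the coefficients $a_x(p)$ depend on the weights, so the parity step of our proof does not apply.

## 7 CONCLUSION

In a DGN of fixed depth whose sign weights are independent of the gates, the value NTK at initialisation splits into equal pairs and forked pairs of paths. The equal pairs give exactly the kernel identified by CKL. The forked pairs contribute $O(w^{-1/2})$, and in all three architectures the reason is the inequality $2k+m\leq N$.

## REFERENCES

G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

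A. Andreassen and E. Dyer. Asymptotics of wide convolutional neural networks. arXiv:2008.08675, 2020.

S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? arXiv:1702.08591, 2017.

L. Chizat, M. Colombo, X. Fernández-Real and A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980, 2022.

CKL. *Deep Learning is Composite Kernel Learning*. Manuscript.

E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994, 2018.

B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. arXiv:1909.05989, 2019.

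A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

C. Lakshminarayanan and A. V. Singh. Deep gated networks: A framework to understand training and generalisation in deep learning. arXiv:2002.03996, 2020a.

C. Lakshminarayanan and A. V. Singh. Neural path features and neural path kernel: Understanding the role of gates in deep learning. *NeurIPS*, arXiv:2006.10529, 2020b.

C. Lakshminarayanan and A. V. Singh. Disentangling deep neural networks with rectified linear units using duality. arXiv:2110.03403, 2021.

E. Wigner. Characteristic vectors of bordered matrices with infinite dimensions. *Annals of Mathematics*, 62:548–564, 1955.

G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

## A PROOFS

**Proof of Proposition 3.1.** Write out the matrix products of Section 2 entry by entry. In the CNN, position $r_l$ of layer $l$ reads position $r_{l-1}=r_l+t_l$ of the previous layer, and pooling averages over the one free position. In the ResNet, expanding the bracket gives the sum over $\mathcal J$ of $\Gamma(\mathcal J)$ times sub-network $\mathcal J$. Since the gates lie in $[0,1]$, we have $|a_x(p)|\leq\|x\|_\infty$ for the FC-DNN and CNN, and $|a_x(p)|\leq|\Gamma(\mathcal J)|\,\|x\|_\infty$ for the ResNet. ∎

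**Proof of Lemma 4.1.** In a forked pair, at least one of the two paths contains both a shared weight and an unshared weight. It therefore contains two consecutive weights, one shared and one unshared. Choose one such place in each pair, and call the label between the two weights the *fork* of the pair. The fork is a label of a shared weight, so it appears on both paths of the pair.

Let $i$ be one of the $k$ label values, and let $f(i)$ be the number of pairs whose fork is $i$. We claim that $i$ appears on at least $2+f(i)$ of the $2m$ paths.

- If $f(i)=0$, take any weight on these paths with label $i$. By evenness it lies on at least two paths.
- If $f(i)=1$, then $i$ appears on both paths of that pair. The unshared weight at the fork lies on exactly one of them, so by evenness it brings $i$ to a third path.
- If $f(i)\geq2$, then $i$ appears on at least $2f(i)\geq2+f(i)$ paths.

Summing over $i$ and using $\sum_if(i)=m$ gives $N\geq2k+m$. ∎

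**Proof of Theorem 5.1.** Condition on $\Theta^{\text{f}}$. By independence this leaves the law of $\Theta^{\text{v}}$ unchanged. The coefficients $a_{x_s}(p)$ become constants, bounded by some $M$ that depends on neither $w$ nor the gates. Differentiating the path expansion with respect to each value weight $\theta$ gives
$$K^{\text{v}}(s,s')=\sum_\theta\ \sum_{p,q\,\ni\,\theta}a_{x_s}(p)\,a_{x_{s'}}(q)\,\frac{v(p)v(q)}{\theta^2}.\tag{1}$$

*Equal pairs.* The terms with $p=q$ sum to
$$\sum_pa_{x_s}(p)\,a_{x_{s'}}(p)\sum_{\theta\in p}\frac{v(p)^2}{\theta^2}.$$
The square of each weight is deterministic, so the inner sum is $\beta_{\text{fc}}$ in the FC-DNN, $d_{\text{in}}^2\beta_{\text{cv}}$ in the CNN, and $d_{\mathcal J}\sigma_{\text{fc}}^{2(d_{\mathcal J}-1)}$ in sub-network $\mathcal J$ of the ResNet. Substituting $a=\phi$, $\phi/d_{\text{in}}$ and $\Gamma(\mathcal J)\phi$ respectively gives exactly $\bar K(s,s')$.

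*Forked pairs.* The error $R_w=K^{\text{v}}(s,s')-\bar K(s,s')$ is therefore the part of (1) over forked pairs. Expand $R_w^m$ as a sum over lists $(\theta_j,p_j,q_j)_{j=1}^m$. Group the terms by the routes of the $2m$ paths and the position of each $\theta_j$ along $p_j$. The number of groups is bounded independently of $w$.

Within a group the total number $N$ of labels is fixed, and the labels determine the term. That term is a coefficient of size at most $M^{2m}$ times the monomial
$$\prod_{j=1}^m\frac{v(p_j)}{\theta_j}\cdot\frac{v(q_j)}{\theta_j}.$$
A path has one more weight than it has labels, so this monomial has degree $N$ and absolute value at most $(c_{\text{scale}}/\sqrt w)^N$.

The weights are independent and symmetric, and dividing by $\theta_j^2$ does not change the parity of any exponent. Hence the monomial has mean zero unless every weight lies on an even number of the $2m$ paths. In that case, by Lemma 4.1, the labels take at most $(N-m)/2$ distinct values. There are at most $N^Nw^{(N-m)/2}$ such labellings: first choose which of the $N$ labels are equal, and then choose their values. The contribution of the group to $\mathbb E[R_w^m]$ is thus at most
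$$M^{2m}\cdot\Big(\frac{c_{\text{scale}}}{\sqrt w}\Big)^N\cdot N^Nw^{(N-m)/2}=M^{2m}(c_{\text{scale}}N)^N\,w^{-m/2}.$$
Summing over the groups and averaging over $\Theta^{\text{f}}$ proves the moment bound.

Finally, $m=4$ gives $\mathbb E\sum_wR_w^4\leq C_4\sum_ww^{-2}<\infty$, so $R_w\to0$ almost surely. ∎
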